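\documentclass[reqno, 12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,url}
\allowdisplaybreaks[4]

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}

\begin{document}

\title[Large deviations for the plug-in estimator of entropy]
{A finite-sample large deviation principle for the plug-in estimator of entropy on arbitrary alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the deviation probabilities of the plug-in estimator of Shannon's entropy for every distribution on a finite or countable alphabet and every sample size $n$. The upper and lower bounds share one explicit rate function, and they match up to a factor $n^C$ and a displacement $C\ln n/n$, where $C$ is an absolute constant. We also find the exact range of tilting parameters in which Chernoff's bound is always sharp, and the limiting rate function when the alphabet is as large as the sample.
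\end{abstract}

\maketitle

\section{Introduction}
Let $X_1,\dots,X_n$ be independent observations from a distribution $\{p(i),1\le i\le K\}$, where $K\le\infty$, and let $\hat p_n(i)$ be the proportion of them equal to $i$. Shannon's entropy \cite{Shannon} and its plug-in estimator are
$$
H=-\sum_{i=1}^Kp(i)\ln p(i),\qquad \hat H_n=-\sum_{i=1}^K\hat p_n(i)\ln\hat p_n(i).
$$
Our question is how likely $\hat H_n$ is to fall near a given value.

When $K$ is finite and fixed, the answer is classical. Basharin \cite{Basharin} proved asymptotic normality, and the method of types \cite{Csiszar} gives, for every set $A$ containing a possible value of $\hat H_n$,
\begin{equation}\label{types}
\Big|\ln\pp(\hat H_n\in A)+n\min_{q}D(q\|p)\Big|\le\ln\binom{n+K-1}{K-1}.
\end{equation}
Here $D$ is relative entropy, and $q$ runs over the possible empirical distributions whose entropy lies in $A$.

When $K=K(n)$ grows and the distribution $p_n$ changes with $n$, Paninski \cite{Paninski} proved a central limit theorem. Miao and Yu \cite{MY} added a Berry--Esseen bound and the moderate deviation principle
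$$
\lim_{n\to\infty}\frac1{b_n^2}\ln\pp\Big(\frac{\sqrt n}{b_n\sigma_n}|\hat H_n-H_n|>r\Big)=-\frac{r^2}2,
$$
where $H_n$ and $\sigma_n^2$ are the mean and variance of $-\ln p_n(X_1)$. Their assumptions include an exponential moment bound and force $b_nK(n)^2=o(\sqrt n\sigma_n)$. The estimate (\ref{types}) also deteriorates as the alphabet grows. For $K(n)$ of order $n$ its error is of order $n$, and its main term is wrong (Example \ref{ex1}).

More is known for special distributions. For equiprobable letters, $\ln K-\hat H_n$ is the normalized likelihood ratio statistic. Its deviations for a growing number of cells were studied by Kallenberg \cite{Kallenberg}, Quine and Robinson \cite{QR}, and Harremo\"es and Vajda \cite{HV}. Boucheron, Gamboa and L\'eonard \cite{BGL} proved a large deviation principle for the corresponding occupancy process. Mirakhmedov \cite{Mir} treated sums of functions of the counts when all cell probabilities tend to zero. Finite-sample upper bounds for the linear and the relative entropy parts of $\hat H_n-H$ are given in \cite{Zhao} and \cite{Agrawal}.

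When $K$ is unrestricted, Antos and Kontoyiannis \cite{AnKo} proved that $\pp(|\hat H_n-\ee\hat H_n|>\varepsilon)\le2\exp(-cn\varepsilon^2/\ln^2n)$, a bound that does not depend on the distribution. Under tail conditions, Zhang and Zhang \cite{ZhZh} obtained asymptotic normality and Yu and Miao \cite{YM2} a Berry--Esseen bound. Moderate deviations for smoother diversity indices appear in \cite{YM1}. The closest two-sided estimates we know for general distributions are those of Anari, Charikar, Shiragur and Sidford \cite{ACSS}. They approximate the probability of an unlabelled histogram, with an error in the exponent of order $\sqrt n$ up to logarithms.

In this paper we prove a counterpart of (\ref{types}) with error $C\ln n$, under no assumption on the alphabet or the distribution. Its rate function combines two familiar ideas: the Poissonized Chernoff bound (see, e.g., \cite{Fast}) and condensation in random allocations \cite{Janson}. The difficulty lies in the lower bound, since no local limit theorem holds in this generality. We replace it by splicing independent histograms at a bounded number of letters, using a theorem of Stromquist and Woodall \cite{SW}. The argument is a probabilistic relative of the Shapley--Folkman lemma \cite{Starr}. Below, $C$ denotes a positive absolute constant which need not be the same at each occurrence, and $n\ge2$.

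\section{Main results}
Let $X_{1,n},\dots,X_{n,n}$ be independent with common distribution $\{p_n(i),1\le i\le K(n)\}$, where $K(n)\le\infty$ and all $p_n(i)>0$. Label the letters so that $p_n(1)=\max_ip_n(i)$. Put $\varphi(x)=x\ln x$, $\varphi(0)=0$, $N_i=n\hat p_n(i)$ and
$$
T_n=\sum_i\varphi(N_i)=n(\ln n-\hat H_n).
$$
For $u,s\in\rr$ and integers $k\ge0$, $0\le m\le n$, define
\begin{align*}
w_i(k;u,s)&=e^{-np_n(i)}\frac{(np_n(i))^k}{k!}e^{uk+s\varphi(k)},\\
\Lambda_{n,m}(u,s)&=\ln w_1(m;u,s)+\sum_{i\ge2}\ln\sum_{k=0}^{m+1}w_i(k;u,s).
\end{align*}
The series over $i$ converges, since its terms are $O(p_n(i))$ for fixed $n,u,s$. The rate function is
\begin{equation}\label{J}
J_n(x)=\min_{0\le m\le n}\ \sup_{u,s\in\rr}\big\{nu+ns(\ln n-x)-\Lambda_{n,m}(u,s)\big\}\in[0,\infty].
\end{equation}
For $A\subset\rr$, write $A^\delta=A+[-\delta,\delta]$. Our principal result is the following.

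\begin{thm}\label{thm1}
There is an absolute constant $C$ such that, with $\delta_n=C\ln n/n$, for every $n\ge2$, every distribution $p_n$ and every set $A\subset\rr$,
\begin{align}
\pp(\hat H_n\in A)&\le n^{C}\exp\Big(-\inf_{x\in A^{\delta_n}}J_n(x)\Big),\label{upper}\\
\pp(\hat H_n\in A^{\delta_n})&\ge n^{-C}\exp\Big(-\inf_{x\in A}J_n(x)\Big).\label{lower}
\end{align}
\end{thm}

\begin{rem}
However large the alphabet, (\ref{J}) is an optimization over three numbers. The parameter $u$ fixes the sample size, $s$ fixes the entropy, and $m$ stands for the largest count. The displacement $\delta_n$ is the largest effect of changing a bounded number of observations. The range of $\hat H_n$ has gaps of this order, for instance $(0,\ln n/n)$.
\end{rem}

\begin{rem}
Suppose that the entropy $H_n$ of $p_n$ is finite, and let $j_n(\varepsilon)=\inf\{J_n(x):|x-H_n|\ge\varepsilon\}$. Then for all $\varepsilon>0$,
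$$
n^{-C}e^{-j_n(\varepsilon+\delta_n)}\le\pp(|\hat H_n-H_n|\ge\varepsilon)\le n^Ce^{-j_n(\varepsilon-\delta_n)}.
$$
More generally, take any centering $c_n$, any scale $a_n$ with $na_n/\ln n\to\infty$ and any speed $v_n$ with $v_n/\ln n\to\infty$. For every $z$,
\begin{multline*}
\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac{-1}{v_n}\ln\pp\Big(\Big|\frac{\hat H_n-c_n}{a_n}-z\Big|<\varepsilon\Big)\\
=\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\inf_{|z'-z|<\varepsilon}\frac{J_n(c_n+a_nz')}{v_n},
\end{multline*}
and likewise with upper limits. Thus $J_n$ determines all moderate and large deviation rates at such speeds, Gaussian or not. The theorem does not resolve probabilities above $n^{-C}$, so it does not contain the part $b_n^2=O(\ln n)$ of the result in \cite{MY}.
\end{rem}

Next we determine when $m$ can be dispensed with. Let
$$
\Psi_n(s)=\ln\ee e^{sT_n},\qquad \Lambda_n(u,s)=\sum_{i\ge1}\ln\sum_{k=0}^nw_i(k;u,s),
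$$
and put $x_s=\ln n-\Psi_n'(s)/n$. Then $\ee e^{sn(x_s-\hat H_n)}$ is the best Chernoff bound for the tail of $\hat H_n$ beyond $x_s$. This is the upper tail if $s<0$ and the lower tail if $s>0$.

\begin{thm}\label{thm2}
The constant $C$ in Theorem \ref{thm1} can be chosen so that, for every $n\ge2$, every distribution $p_n$ and every $s\le1$,
\begin{equation}\label{cher}
\pp(|\hat H_n-x_s|\le\delta_n)\ge n^{-C(1+|s|)}\,\ee e^{sn(x_s-\hat H_n)}
\end{equation}
and
\begin{equation}\label{mgf}
\Big|\Psi_n(s)-\inf_{u\in\rr}\{\Lambda_n(u,s)-nu\}\Big|\le C(1+|s|)\ln n.
\end{equation}
Moreover, for every $x\in\rr$,
\begin{equation}\label{uptail}
\pp(\hat H_n\ge x)\le\inf_{t\ge0}\ee e^{tn(\hat H_n-x)}\le n^C\,\pp(\hat H_n\ge x-\delta_n).
\end{equation}
\end{thm}

\begin{rem}
The threshold $1$ in (\ref{cher}) cannot be replaced by any larger number. Beyond it, Chernoff's bound can have the wrong exponent (Example \ref{ex3}).
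\end{rem}

Finally, we compute the limiting rate when a typical observed letter occurs a bounded number of times. For $s<1$ and $w>0$ put
$$
g(w;u,s)=\frac1w\ln\sum_{k=0}^\infty\frac{w^k}{k!}e^{uk+s\varphi(k)},\qquad g(0;u,s)=e^u.
$$

\begin{thm}\label{thm3}
Suppose that $W_n=np_n(X_{1,n})$ converges in distribution to a random variable $W$ with $\pp(W>0)>0$. Suppose also that, for some $0<q_*\le\infty$,
$$
\sup_n\ee W_n^q<\infty\ \ \text{for }0<q<q_*,\qquad \ee W_n^q\to\infty\ \ \text{for }q>q_*.
$$
Let $s_*=q_*/(1+q_*)$, with $s_*=1$ if $q_*=\infty$. Then $\ln n-\hat H_n$ satisfies the large deviation principle with speed $n$ and good rate function
$$
I(y)=\sup_{s<s_*}\{sy-\psi(s)\},\qquad \psi(s)=\inf_{u\in\rr}\{\ee g(W;u,s)-1-u\}.
$$
\end{thm}

\section{Examples}
The first two examples illustrate Theorem \ref{thm3}. The third shows that the threshold in Theorem \ref{thm2} is sharp.

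\begin{exa}\label{ex1}
Let $p_n$ be uniform on $K(n)\sim cn$ letters, a setting close to that of \cite{QR,BGL}. Then $W=1/c$ and $s_*=1$. The main term of (\ref{types}) would give the rate $y+\ln c$. By Jensen's inequality this is positive even at the typical value $y=c\,\ee\varphi(\xi)$, where $\xi$ is Poisson with mean $1/c$.

Now give one letter probability $n^{-\gamma}$, where $0<\gamma<1$, and keep the others equiprobable. The limit $W$ and the function $\psi$ do not change. But $\ee W_n^q=n^{q-\gamma(1+q)}+O(1)$, so $s_*=\gamma$. The rate function agrees with the uniform one for $y\le\psi'(\gamma-)$, and
$$
I(y)=\gamma y-\psi(\gamma)\qquad\text{for }y\ge\psi'(\gamma-).
$$
Thus a single letter of vanishing probability changes the error exponent.
\end{exa}

\begin{exa}
Let $p_n(i)$ be proportional to $i^{-\alpha}$ for $1\le i\le K(n)\sim cn$, where $0<\alpha<1$. Then $W=(1-\alpha)c^{-1}U^{-\alpha}$, where $U$ has density $(1-\alpha)v^{-\alpha}$ on $(0,1)$. The moment $\ee W_n^q$ has the order of
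$$
\frac1{K(n)}\sum_{i=1}^{K(n)}\Big(\frac i{K(n)}\Big)^{-\alpha(1+q)}.
$$
Hence $s_*=1-\alpha$, and $I(y)/y\to1-\alpha$ as $y\to\infty$.
\end{exa}

\begin{exa}\label{ex3}
Let $p_n$ be uniform on $K=\lceil n^a\rceil$ letters, where $1<a<2$. Put $\lambda=n/K$ and $y=n^b$, where $2-a<b<1$. Since $\ee T_n\le n^2/K=o(y)$, we have $y=\Psi_n'(s_n)$ for some $s_n>0$. Considering a constant sample, and using the convexity of $\Psi_n$, we get
$$
s_nn\ln n-n\ln K\le\Psi_n(s_n)\le s_ny.
$$
So $s_n\le a+o(1)$, and the Chernoff bound $e^{\Psi_n(s_n)-s_ny}$ is at least $e^{-(a+o(1))y}$.

Fix $s'$ with $a<s'<1+(a-1)/b$. Then $\lambda(2y)^{s'-1}\to0$, so
$$
\sum_{k\le2y}\frac{\lambda^k}{k!}e^{s'\varphi(k)}\le1+\lambda+\sum_{2\le k\le2y}(e\lambda k^{s'-1})^k=1+\lambda+O(\lambda^2).
$$
If $|T_n-y|\le C\ln n$ and $n$ is large, no count exceeds $2y$. Passing to independent Poisson counts costs a factor at most $e\sqrt n$, so
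$$
\pp(|T_n-y|\le C\ln n)\le\exp\{-s'y+O(K\lambda^2+\ln n)\}=e^{-(s'+o(1))y}.
$$
Thus (\ref{cher}) fails at $s_n\le a+o(1)$, and $a$ may be arbitrarily close to $1$. The same comparison shows that (\ref{lower}) would be false with $\Lambda_n$ in place of $\Lambda_{n,m}$ in (\ref{J}).
\end{exa}

\section{Proofs of main results}
We shall use three known results.

\begin{lem}[\cite{SW}]\label{SW}
Given $r$ finite nonatomic measures on a bounded interval and $\theta\in[0,1]$, there is a union of at most $r$ subintervals which carries the fraction $\theta$ of each measure.
\end{lem}

\begin{lem}[Loomis--Whitney inequality, \cite{Finner}]\label{LW}
Let $E$ be an event in a product of $n$ countable probability spaces. Let $E_j$ be the set of points that agree with some point of $E$ outside the $j$th coordinate. Then $\pp(E)^{n-1}\le\prod_{j=1}^n\pp(E_j)$.
\end{lem}

\begin{lem}[Poincar\'e--Miranda theorem, \cite{Kulpa}]\label{PM}
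Let $G_1,G_2$ be continuous on a closed rectangle. Suppose that $G_1\ge0$ on the left side, $G_1\le0$ on the right side, $G_2\le0$ on the bottom and $G_2\ge0$ on the top. Then $G_1$ and $G_2$ have a common zero.
\end{lem}

Write $p_i=p_n(i)$ and $\lambda_i=np_i$, and let $\pi_i$ be the Poisson law with mean $\lambda_i$. For integers $j\ge0$, Stirling's formula gives
\begin{equation}\label{stir}
\ln\pi_i(j)=-\lambda_i+j\ln(e\lambda_i)-\varphi(j)+\ln\rho_j,\qquad \frac1{e\sqrt{j+1}}\le\rho_j\le1,
\end{equation}
where $\rho_j=j^je^{-j}/j!$. We also have
\begin{equation}\label{incr}
0\le\varphi(j+1)-\varphi(j)\le\ln(e(j+1)).
\end{equation}

Let $\Omega$ be the countable set of finitely supported vectors $k=(k_i)$ of nonnegative integers. We regard $k_i$ as a number of balls at the letter $i$. Put
$$
M(k)=\sum_ik_i,\qquad T(k)=\sum_i\varphi(k_i),\qquad P=\bigotimes_i\pi_i.
$$
Conditioned on $M=n'$, the measure $P$ is the law of the counts in a sample of size $n'$. Moreover $P(M=n)=\rho_n\ge n^{-C}$. Define
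$$
\Omega_m=\{k:k_1=m,\ k_i\le m+1\text{ for all }i\},\qquad \Omega_*=\{k:k_i\le n\text{ for all }i\}.
$$
The function $\Lambda(u,s)=\ln\sum_{k\in\Omega'}P(k)e^{uM(k)+sT(k)}$ equals $\Lambda_{n,m}$ for $\Omega'=\Omega_m$, and $\Lambda_n$ for $\Omega'=\Omega_*$. A superscript star denotes the Legendre transform. The next lemma is the core of the paper.

\begin{lem}\label{main}
Let $\Omega'$ be $\Omega_*$ or one of $\Omega_0,\dots,\Omega_n$, and suppose that $\Lambda^*(n,y)<\infty$. Then there is $\Delta\ge0$ such that
$$
\pp(|T_n-y+\Delta|\le C\ln n)\ge n^{-C}\exp\{\Delta-\Lambda^*(n,y)\}.
$$
If $\Omega'=\Omega_m$, one can take $\Delta=0$.
\end{lem}

\begin{proof}
\emph{Step 1: a product measure.} Let $F(a,b)$ be the infimum of $D(Q\|P)$ over probability measures $Q$ on $\Omega'$ with $\ee_QM=a$ and $\ee_QT=b$. The function $F$ is convex and nonnegative, and $F^*=\Lambda$ by the Gibbs variational principle. So $\Lambda^*$ is the lower semicontinuous hull of $F$, and there is $Q$ on $\Omega'$ with
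$$
|\ee_QM-n|\le1,\qquad|\ee_QT-y|\le1,\qquad D:=D(Q\|P)\le\Lambda^*(n,y)+1.
$$
Replacing $Q$ by the product of its marginals $Q_i$ preserves the means and does not increase $D$. With $q_i=1-Q_i(0)$ we have $\sum_iq_i\le n+1$, so this product is still carried by $\Omega'$. We therefore assume that $Q=\bigotimes_iQ_i$.

For $j$ in the support of $Q_i$, let
$$
\ell_i(j)=\ln\frac{Q_i(j)}{\pi_i(j)},\qquad z_i(j)=\big(j,\varphi(j),\ell_i(j)\big).
$$
If $Q(k)>0$, then $L(k):=\ln(Q(k)/P(k))=\sum_i\ell_i(k_i)$, and the series converges absolutely. We have $\ee_QL=D$ and $\ee_QL^-\le1$. Since all $k_i\le n+1$, independence gives
$$
\operatorname{Var}_QM\le(n+1)^2,\qquad \operatorname{Var}_QT\le(n+1)^2\ln^2(n+1).
$$
Note also that $-1\le y\le Cn\ln n$.

\emph{Step 2: four histograms.} Put $\varepsilon=n^{-10}$ and $Z=(M,T,2nL/(D+2))$, and tile $\rr^3$ by unit cubes. As $\ee_Q|Z|\le n^C$, at most $n^C$ cubes cover $Z$ with probability at least $1-\varepsilon/2$. Discarding the lightest of these, we are left with cubes of probability at least $n^{-C}$ each, such that the event $G$ that $Z$ lies in one of them has $Q(G)\ge1-\varepsilon$.

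By the Cauchy--Schwarz inequality and the variance bounds, conditioning on $G$ changes the means of $M$ and $T$ by at most $1$. Also $\ee_Q(L\mid G)\le(1+2\varepsilon)(D+1)$. By Carath\'eodory's theorem, $\ee_Q(Z\mid G)$ is a convex combination of four points lying in the closures of retained cubes, not necessarily distinct. Denote the weights by $\theta_1,\dots,\theta_4$, with $\theta_1>0$.

Draw $k^1,\dots,k^4$ independently from $Q$. With probability at least $n^{-C}$, each $Z(k^j)$ lies in the $j$th of these cubes. In that case
\begin{equation}\label{V}
\sum_{j=1}^4\theta_j\,(M,T,L)(k^j)\in V:=[n-3,n+3]\times[y-3,y+3]\times(-\infty,D'],
\end{equation}
where $D'=(1+1/n)(D+2)$.

\emph{Step 3: splicing.} Suppose that (\ref{V}) holds. Call $i$ active if $\max_jk_i^j\ge1$. Lay the finitely many active letters, in increasing order, on consecutive half-open intervals of length one. Let $f^j$ be the step function equal to $z_i(k_i^j)$ on the interval of $i$.

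Apply Lemma \ref{SW} to the positive and negative parts of the three coordinates of $f^2-f^1$. It gives a union of at most six intervals such that replacing $f^1$ by $f^2$ there produces a function with integral $(\theta_1\int f^1+\theta_2\int f^2)/(\theta_1+\theta_2)$. Splice in $f^3$ and then $f^4$ in the same way. We obtain a step function $\tau$, with values in $\{1,2,3,4\}$ and at most $36$ jumps, such that
$$
\int f^{\tau(t)}(t)\,dt=\sum_j\theta_j\int f^j(t)\,dt.
$$

Let $B$ be the set of letters whose interval contains a jump. For $i\in B$, let $\alpha_{ij}$ be the length of the part of that interval where $\tau=j$. The set $B$ divides the rest of the alphabet into at most $37$ runs of consecutive letters. On the active letters of a run, $\tau$ has a constant value $j$; choose $j$ arbitrarily if there are none. Put $h_i=k_i^j$ throughout the run. Inactive letters contribute equally to all four histograms, so
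\begin{equation}\label{rec}
(\bar M,\bar T,\bar L):=\sum_{i\notin B}z_i(h_i)+\sum_{i\in B}\sum_j\alpha_{ij}z_i(k_i^j)\in V.
\end{equation}

Call a triple $\omega=\big(B,(k_i^j)_{i\in B,j\le4},(h_i)_{i\notin B}\big)$ a \emph{record} if the following hold:
\begin{itemize}
\item $|B|\le36$, and $\max_jk_i^j\ge1$ for each $i\in B$;
\item $h$ is finitely supported, and all entries at each letter $i$ lie in the support of $Q_i$;
\item (\ref{rec}) holds for some probability vectors $(\alpha_{ij})_{j\le4}$, $i\in B$, which we fix for each record.
\end{itemize}
Fix a record and one of the at most $4^{37}$ assignments of values $j$ to its runs. The four histograms have the prescribed entries with probability
$$
\nu(\omega)=\prod_{i\notin B}Q_i(h_i)\prod_{i\in B}\prod_{j=1}^4Q_i(k_i^j).
$$
The union bound and Step 2 therefore give
\begin{equation}\label{mass}
\sum_\omega\nu(\omega)\ge n^{-C}.
\end{equation}

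\emph{Step 4: from records to histograms.} Given a record, define for $i\in B$
$$
\bar k_i=\sum_j\alpha_{ij}k_i^j,\qquad \beta_i=\min(1,\bar k_i),\qquad k_i^0=\max(\lfloor\bar k_i\rfloor-1,0),
$$
and put $k_i^0=\bar k_i=h_i$ for $i\notin B$. Then $\beta_i\le\bar k_i-k_i^0\le2$ on $B$, so $|M(k^0)-n|\le75$. Jensen's inequality gives $T(k^0)\le\bar T$, because $\varphi$ is nonnegative on the integers and increasing on $[1,\infty)$. If $\Omega'=\Omega_*$, let $k^\omega=k^0$.

If $\Omega'=\Omega_m$, start from $k^0$ and move the balls at the letters of $B\setminus\{1\}$ to the letter $1$, one at a time. Let $b=\sum_{i\in B\cup\{1\}}\bar k_i$, so that $m\le b\le n+3$. All entries of the record are at most $m+1$. Hence the letters of $B\cup\{1\}$ contribute at most $b\ln(m+1)\le b\ln(b+1)$ to $\bar T$. After the last move, the letter $1$ holds at least $b-72$ balls, and so $T\ge\bar T-C\ln n$. By (\ref{incr}), each move changes $T$ by at most $C\ln n$. We can therefore stop at a histogram $k^\omega$ with
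\begin{equation}\label{hit}
|T(k^\omega)-y|\le C\ln n.
\end{equation}

Since $\lambda_1$ is maximal, the moves do not decrease $\sum_ik_i\ln(e\lambda_i)$. So in both cases
$$
\sum_i(k_i^\omega-\bar k_i)\ln(e\lambda_i)\ge\sum_{i\in B}(\bar k_i-k_i^0)\ln\frac1{enp_i}\ge\sum_{i\in B}\beta_i\ln\frac1{p_i}-C\ln n.
$$
Applying (\ref{stir}) at the letters of $B\cup\{1\}$, we obtain
\begin{align*}
\ln P(k^\omega)\ge{}&\sum_{i\notin B}\ln\pi_i(h_i)+\sum_{i\in B}\sum_j\alpha_{ij}\ln\pi_i(k_i^j)\\
&+\bar T-T(k^\omega)+\sum_{i\in B}\beta_i\ln\frac1{p_i}-C\ln n.
\end{align*}
Substitute $\ln\pi_i=\ln Q_i-\ell_i$ and use (\ref{rec}). This gives
$$
\nu(\omega)\le n^Ce^{D'}e^{T(k^\omega)-y}P(k^\omega)\prod_{i\in B}\Big(p_i^{\beta_i}\prod_jQ_i(k_i^j)^{1-\alpha_{ij}}\Big).
$$
For each $i\in B$ there is $j$ with $k_i^j\ge1$. For this $j$ we have $\alpha_{ij}\le\beta_i$ and $Q_i(k_i^j)\le q_i$. So the factor belonging to $i$ is at most $p_i^{\beta_i}q_i^{1-\beta_i}\le p_i+q_i$.

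A record is determined by $k^\omega$, the set $B$ and the entries $(k_i^j)_{i\in B}$. These entries can be chosen in at most $(n+2)^{144}$ ways. The sum over $B$ is bounded independently of the alphabet:
$$
\sum_{|B|\le36}\prod_{i\in B}(p_i+q_i)\le(n+3)^{36}.
$$
Let $R$ be the set of all the histograms $k^\omega$. Then (\ref{mass}) yields
$$
\sum_{k\in R}e^{T(k)-y}P(k)\ge n^{-C}e^{-D'}.
$$
On $R$ we have $0\le T\le y+3$. Split this range into unit intervals and keep the one contributing most. We get $\Delta$ with $0\le\Delta\le Cn\ln n$ and
\begin{equation}\label{poi}
P\big(|M-n|\le75,\ |T-y+\Delta|\le C\ln n\big)\ge n^{-C}e^{\Delta-D'}.
\end{equation}
If $\Omega'=\Omega_m$, then (\ref{hit}) gives (\ref{poi}) with $\Delta=0$.

\emph{Step 5: back to sample size $n$.} Condition on $M$. The lower bound in (\ref{poi}) then holds for the event $|T-y+\Delta|\le C\ln n$ in a sample of some size $n'$ with $|n'-n|\le75$. By (\ref{incr}), adding or deleting at most $75$ observations changes $T$ by at most $C\ln n$. Hence the event $E=\{|T_n-y+\Delta|\le C\ln n\}$ has probability at least $n^{-C}e^{\Delta-D'}$. By Lemma \ref{LW}, for some $j$,
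$$
\pp(E_j)\ge\pp(E)^{1-1/n}\ge n^{-C}e^{\Delta-\Delta/n-D-2}.
$$
On $E_j$ we still have $|T_n-y+\Delta|\le C\ln n$. Since $\Delta/n\le C\ln n$ and $D\le\Lambda^*(n,y)+1$, the lemma follows.
\end{proof}

The last lemma uses a simpler splice. Recovering a pair of configurations from a hybrid and its complement is a device known from Jerrum and Sinclair \cite{JS}.

\begin{lem}\label{swap}
Let $s\le1$. Let $\mu$ be the probability measure on $\{M=n\}$ proportional to $e^{sT}P$, and let $y=\ee_\mu T=\Psi_n'(s)$. Then $\mu(|T-y|\le C\ln n)\ge n^{-C}$.
\end{lem}

\begin{proof}
Since $0\le T\le n\ln n$, Markov's inequality shows that both $\{T\le y+1\}$ and $\{T\ge y-1\}$ have $\mu$-measure at least $n^{-2}$. Take $k$ in the first set and $k'$ in the second. Arrange the at most $2n$ letters occupied in $k+k'$, in increasing order, on equal arcs of the circle $\rr/\mathbb Z$. For $a\in\rr$ and $0\le t\le1$, let $\theta_i$ be the fraction of the arc of $i$ covered by $[a,a+t]$, and put
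$$
h_i=k_i+\theta_i(k_i'-k_i).
$$
Extend $M$ and $T$ to nonnegative real vectors by the same formulas. Then $M(h)-n=F(a+t)-F(a)$ for a continuous function $F$ of period one. Let $a_0$ be a minimum point of $F$ and let $a_1>a_0$ be a maximum point. Apply Lemma \ref{PM} on $[a_0,a_1]\times[0,1]$ to
$$
G_1=M(h)-n,\qquad G_2=T(h)-(y+1-2t).
$$
We find $(a,t)$ with $M(h)=n$ and $|T(h)-y|\le1$.

Only the letters at the two ends of $[a,a+t]$ can have $h_i\notin\mathbb Z$. Round these to neighbouring integers, preserving their sum, and put $h'=k+k'-h$. Then $M(h)=M(h')=n$ and $|T(h)-y|\le C\ln n$. Away from the end letters, $\{h_i,h_i'\}=\{k_i,k_i'\}$. At an end letter, $h_i$ and $h_i'$ lie between $k_i$ and $k_i'$ and have the same sum. As $(s-1)\varphi$ is concave, (\ref{stir}) gives
$$
\mu(k)\mu(k')\le n^C\mu(h)\mu(h').
$$

The pair $(h,h')$ determines $k+k'$, and hence the circle. To recover $(k,k')$, it suffices to know the ordered end letters, the values of $k$ there and, if they coincide, whether the other letters were exchanged. So each $(h,h')$ arises from at most $2(2n)^2(n+1)^2$ pairs. Summing over $(k,k')$ gives $n^{-4}\le n^C\mu(|T-y|\le C\ln n)$.
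\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
We have $J_n(x)=\min_m\Lambda_{n,m}^*(n,y)$ with $y=n(\ln n-x)$. So (\ref{lower}) follows from Lemma \ref{main}, applied at each $x\in A$ with $J_n(x)<\infty$.

For (\ref{upper}), we map $\{M=n\}$ into $\{M=n\}\cap\bigcup_m\Omega_m$. Leave $k$ unchanged if it already lies in this set. Otherwise let $j$ be the first letter with maximal count, so that $k_j\ge k_1+2$. If $k_1\ge1$, exchange $k_1$ and $k_j$. If $k_1=0$, move all but one of the balls at $j$ to the letter $1$.

As $p_1\ge p_j$, this map does not decrease $P(k)$. It changes $T$ by at most $\ln(en)$. The letter $j$ remains occupied, so each image has at most $2n+1$ preimages. Let $Y$ be the finite set of values $y$ of $T$ on $\{M=n\}$ for which $\ln n-y/n\in A^{\delta_n}$. Then
\begin{equation}\label{sum}
\pp(\hat H_n\in A)\le n^C\sum_{m=0}^nP\big(\Omega_m\cap\{M=n,\ T\in Y\}\big).
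\end{equation}

For a compact interval $U$, the exponential Markov inequality and the minimax theorem give
$$
P\big(\Omega_m\cap\{M=n,\ T\in U\}\big)\le\exp\Big(-\inf_{y\in U}\Lambda_{n,m}^*(n,y)\Big).
$$
Let $c=\inf_{A^{\delta_n}}J_n$. The set $\{y:\Lambda_{n,m}^*(n,y)<c\}$ is convex and disjoint from $Y$, so $Y$ is covered by at most two compact intervals that avoid it. Each term of the sum in (\ref{sum}) is therefore at most $2e^{-c}$. This proves (\ref{upper}).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
Let $r=C\ln n$ be the width in Lemma \ref{swap}. Undoing the tilt, we get for $s\le1$ and $y=\Psi_n'(s)$,
\begin{equation}\label{tilt}
\pp(|T_n-y|\le r)\ge n^{-C}\exp\{\Psi_n(s)-sy-|s|r\}.
\end{equation}
This is (\ref{cher}).

The first inequality in (\ref{uptail}) is Markov's. For the second, put $z=n(\ln n-x)$, so that the middle term is $\inf_{s\le0}e^{\Psi_n(s)-sz}$. There are three cases.
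\begin{itemize}
\item If $z+r\le\min T_n$, this infimum is zero.
\item If $z+r\ge\ee T_n$, then (\ref{tilt}) with $s=0$ gives $\pp(T_n\le z+2r)\ge n^{-C}$.
\item Otherwise $z+r=\Psi_n'(s)$ for some $s<0$, and (\ref{tilt}) gives $\pp(T_n\le z+2r)\ge n^{-C}e^{\Psi_n(s)-sz}$.
\end{itemize}
In each case (\ref{uptail}) follows.

Finally, let $\Theta(s)=\inf_u\{\Lambda_n(u,s)-nu\}$. Keeping only the histograms with $M=n$ shows that $\Theta(s)\ge\Psi_n(s)+\ln\rho_n$, which is one half of (\ref{mgf}). In particular, $\Theta$ is finite. It is convex, with $\Theta^*(y)=\Lambda_n^*(n,y)$. If $\Theta^*(y)<\infty$, Lemma \ref{main} with $\Omega'=\Omega_*$ gives
$$
\Psi_n(s)\ge sy-\Theta^*(y)+(1-s)\Delta-C(1+|s|)\ln n.
$$
For $s\le1$ we may drop the term $(1-s)\Delta$. Taking the supremum over $y$ gives the other half.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
Write $\psi_n=\Psi_n/n$ and $\Gamma_n=\Lambda_n/n$. Both are convex and nondecreasing in each argument. We have $\Gamma_n(u,s)=\ee g_n(W_n;u,s)-1$, where $g_n$ is $g$ with the series cut off at $k=n$. We first show that
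\begin{equation}\label{lim}
\psi_n(s)\to\psi(s)\in\rr\ \ \text{for }s<s_*,\qquad\psi_n(s)\to\infty\ \ \text{for }s_*<s<1.
\end{equation}

For $s<1$, the functions $g_n$ increase to the continuous function $g$, locally uniformly in $w\ge0$. If $s\le0$, then $0\le g\le e^u$. If $0<s<1$, use $k^k\le e^kk!$ together with
$$
\sum_k\frac{v^k}{(k!)^{1-s}}=\sum_k2^{-k}\Big(\frac{(2v)^{k/(1-s)}}{k!}\Big)^{1-s}\le2\exp\big((2v)^{1/(1-s)}\big).
$$
This gives $g(w;u,s)=O(1+w^q)$ with $q=s/(1-s)$. By uniform integrability, $\Gamma_n(u,s)-u\to\ee g(W;u,s)-1-u$ for $s<s_*$. The limit tends to $\infty$ as $|u|\to\infty$, because $g\ge0$ and $g(w;u,s)/u\to\infty$ as $u\to\infty$ for each $w>0$. By convexity the infima over $u$ converge, and (\ref{mgf}) gives the first part of (\ref{lim}).

Now let $s_*<s<1$, so that $q=s/(1-s)>q_*$, and put $\zeta_i=(\lambda_ie^u)^{1/(1-s)}$. The $k$th term of $\sum_{k\le n}\lambda_i^ke^{uk+s\varphi(k)}/k!$ is at least $(\zeta_i/k)^{(1-s)k}$. When $\zeta_i\ge e$, take $k=\min(n,\lfloor\zeta_i/e\rfloor)$. For some $c>0$ depending only on $s$, we get
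$$
\Gamma_n(u,s)+1\ge c\sum_{i:\zeta_i\ge e}\ln\Big(1+\frac{\zeta_i}n\Big)\ge c\ln\Big(1+\frac1n\sum_{i:\zeta_i\ge e}\zeta_i\Big).
$$
The last sum divided by $n$ equals $e^{u/(1-s)}\ee W_n^q-O(1)$, which tends to $\infty$. So $\Gamma_n(u,s)-u\to\infty$, uniformly on bounded sets of $u$ by monotonicity. Outside such sets we use the lower bound $\Gamma_n(u,0)-u$, which is convex and converges to $e^u-1-u$. Hence the infimum over $u$ tends to $\infty$, and (\ref{mgf}) completes the proof of (\ref{lim}).

Since $s_*>0$, (\ref{lim}) gives the large deviation upper bound and the goodness of $I$, as in the G\"artner--Ellis theorem \cite[Section 2.3]{DZ}.

For the lower bound, note that $I=\infty$ on $(-\infty,0)$ and that $I(y')\le I(y)+y'-y$ for $y'>y$. It therefore suffices to bound $\pp(|T_n/n-y|\le2\varepsilon)$ from below for $y$ in the interior of the half-line $\{I<\infty\}$. For such $y$, we have $sy-\psi(s)\to-\infty$ as $s\to-\infty$. So for large $n$, the concave function $sy-\psi_n(s)$ attains its maximum $I_n\ge0$ over $s\le1$ at a point $s_n$, and the sequence $(s_n)$ is bounded. By (\ref{lim}), $\limsup_ns_n\le s_*$. For $\eta>0$, monotonicity gives
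$$
I_n\le(s_n-\eta)y-\psi_n(s_n-\eta)+\eta y.
$$
As $\psi_n\to\psi$ locally uniformly on $(-\infty,s_*)$, we conclude that $\limsup_nI_n\le I(y)$.

Let $y_n=\psi_n'(s_n)$ and $d_n=y-y_n$. Then $0\le d_n\le y$, and $d_n=0$ unless $s_n=1$. By (\ref{tilt}), the event $F_n=\{|T_n-ny_n|\le r\}$ satisfies
$$
\pp(F_n)\ge\exp\{-n(I_n-d_n)-o(n)\}.
$$

We make up the difference $d_n$ with the letter $1$. Put $l=\lfloor nd_n/\ln n\rfloor$, and let $T'$ be the value of $T$ for the last $n-l$ observations. By (\ref{incr}) and exchangeability, $T_n-T'\ge0$ has conditional mean at most $(l/n)(T_n+n)$ given the counts. On $F_n$ this is $o(n)$. Hence for large $n$,
$$
\pp(|T'-ny_n|\le\varepsilon n)\ge\tfrac12\pp(F_n).
$$
Since $\pp(W>0)>0$, the sequence $np_n(1)$ is bounded away from zero. So the first $l$ observations all equal $1$ with probability $p_n(1)^l\ge e^{-nd_n-o(n)}$, independently of $T'$.

Suppose that both events occur, and let $a$ be the count of the letter $1$ among the last $n-l$ observations. Then $\varphi(a)\le T'=O(n)$, so $a=o(n)$. Using
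$$
0\le\varphi(a+l)-\varphi(a)-\varphi(l)\le(a+l)\ln2
$$
and $\varphi(l)=nd_n+o(n)$, we find that $T_n=T'+nd_n+o(n)$. Therefore
$$
\pp(|T_n/n-y|\le2\varepsilon)\ge e^{-nI_n-o(n)}\ge e^{-nI(y)-o(n)}.
$$
As $T_n/n=\ln n-\hat H_n$, the proof is complete.
\end{proof}

\end{document}
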